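\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sEt}{\tilde{\mathcal{E}}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\ghat}{\widehat{\gamma}}
\newcommand{\Ghat}{\widehat{\Gamma}}
\newcommand{\khat}{\widehat{\kappa}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\HM}{\mathrm{HM}}
\newcommand{\CIIM}{\textbf{(CIIM)}}
\newcommand{\CIBM}{\textbf{(CIBM)}}
\newcommand{\LP}{\textbf{(LP)}}
\newcommand{\SR}{\textbf{(SR)}}

\title{Learning from Label Proportions:\\ A Short Proof of the Mutual Contamination Bound}
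\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from label proportions (LLP), a classifier is trained on bags of instances for which only the class frequencies are revealed. Scott and Zhang proved a generalization error bound for LLP that allows bags of fixed size, dependence within bags, and unknown true proportions. We give a short proof of their theorem. An elementary comparison with one nonrandom function replaces both symmetrization and contraction, and it handles independent and dependent instances at once. Apart from the inequalities of Markov and Jensen, the only outside result used is Hoeffding's lemma. We recover the original constants and confidence level. The same argument improves the explicit bound by a factor $\sqrt{K/2}$, where $K$ is the number of bags merged together.
\end{abstract}

\section{Introduction}

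In learning from label proportions (LLP), training instances arrive in groups called bags. The learner sees the fraction of positive instances in each bag, but no individual label. Scott and Zhang \cite{sz20} merge the bags into larger ones, treat each pair of merged bags as a mutual contamination model (MCM), and minimize a weighted empirical risk with corrected losses. Their main result \cite[Theorem 6]{sz20} says that this risk is uniformly close to the balanced error rate, and it is the basis of their consistency theorem.

The original proof has two layers. The first is a bound for several MCMs with known proportions. It uses McDiarmid's inequality, symmetrization with a ghost sample, and a contraction lemma, and it goes through these steps once for each of two sampling models. The second layer controls the label proportions with Hoeffding's inequality and a Chernoff bound for correlated variables, and then reruns the first layer conditionally on the labels.

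We replace the first layer by one observation. Inside an expected supremum, a centered Lipschitz loss can be traded \emph{directly} for a random sign times the decision function (Lemma \ref{lem:swap}). The proof takes two displays. It needs no ghost sample, never forms the Rademacher complexity of a loss class, and is unchanged when the loss is averaged over a bag of dependent instances. Making this trade one term at a time produces a supermartingale, which gives the tail bound as well. The complete proof of the theorem, including the correlated Chernoff bound, is Appendix \ref{app:proofs}.

{\bf Related Work.}
The model, the estimator and the theorem are due to Scott and Zhang \cite{sz20}, and theirs is the only earlier proof that we know. We keep three of their ideas: conditioning on the labels, the two events that control the label proportions, and representing a bag by a random instance. Corrected losses go back to Natarajan et al.\ \cite{ndrt}; see Lu et al.\ \cite{lu} for the case of two unlabeled samples. Other bounds for LLP concern different settings. Those of \cite{sz19,zws} assume independent instances and known population proportions, and that of \cite{easy} assumes bags assembled at random from an iid sample. Ma et al.\ \cite{ma} allow dependence within iid bags, but bound a moment-matching risk.

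Uniform deviation bounds are usually derived from bounded differences, symmetrization and contraction \cite{bm}, and Proposition \ref{prop:dev} could be obtained that way too. Our contribution is the shorter route. Treating one coordinate at a time with an arbitrary offset, and assigning two functions to the two values of a sign, comes from the contraction proof of Meir and Zhang \cite{mz}; see also \cite{lt,maurer}. What we add is a nonrandom choice of the second function, which makes the same step remove the centering. Our supermartingale resembles the random-playout potentials of Rakhlin, Shamir and Sridharan \cite{rss}, and we bound it by Azuma's method \cite{azuma}. The correlated Chernoff bound is due to Panconesi and Srinivasan \cite{ps}, and the product expansion by which we prove it is standard; compare \cite{ik}.

{\bf Notation.}
We mostly follow \cite{sz20}. The class-conditional distributions on the feature space $\sX$ are $P_+$ and $P_-$. A Lipschitz loss is a pair of functions $\ell_+,\ell_-:\R\to\R$ with common Lipschitz constant $|\ell|$. The balanced error rate of $f:\sX\to\R$ is
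\[
\sE(f):=\tfrac12\E_{X\sim P_+}\ell_+(f(X))+\tfrac12\E_{X\sim P_-}\ell_-(f(X)).
\]
Throughout, $\sF$ is a nonempty class of measurable functions $\sX\to[-A,A]$. Suprema over functions range over $\sF$ and, as usual, are assumed measurable. The letter $\zeta$, with any indices, denotes a uniform random sign independent of everything else. We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\HM$ for the harmonic mean. Explicit bounds use the following condition.
\begin{description}
\item[(SR)] There is a constant $B$ such that $\E\sup_f\sum_{t=1}^T\zeta_ta_tf(x_t)\le B\|a\|$ for every $T$, all $x_1,\dots,x_T\in\sX$ and all $a\in\R_{\ge0}^T$.
\end{description}

\section{Mutual Contamination Models}

This section states two facts about corrected empirical risks, one about their mean and one about their fluctuations.

\subsection{Corrected Losses}

An MCM is a pair of mixtures $pP_++(1-p)P_-$ and $qP_++(1-q)P_-$ with $0\le q<p\le1$. Its contamination proportions are $\kappa=(1-p,q)$, and its corrected loss is
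\[
\ell_+^\kappa:=\frac{(1-q)\ell_+-q\ell_-}{p-q},
\qquad
\ell_-^\kappa:=\frac{p\ell_--(1-p)\ell_+}{p-q}.
\]

\begin{prop}[\cite{sz20}]\label{prop:unbiased}
Both $\ell^\kappa_+$ and $\ell^\kappa_-$ are $|\ell|/(p-q)$-Lipschitz. If $X^+$ and $X^-$ are drawn from the first and second mixture respectively, then $\frac12\E\ell_+^\kappa(f(X^+))+\frac12\E\ell_-^\kappa(f(X^-))=\sE(f)$ for all $f\in\sF$.
\end{prop}

\subsection{Uniform Deviations for Independent Units}

A \emph{unit} is a random tuple $U$ of points of $\sX$, of fixed length $|U|$ and with an arbitrary joint distribution. Its \emph{representative} $X^*$ is an entry chosen uniformly at random. In LLP, a unit will be either one instance or one bag.

\begin{lemma}\label{lem:swap}
Let $U$ be a unit with representative $X^*$, let $\phi:\R\to\R$ be $a$-Lipschitz, and put $u(f)=\frac1{|U|}\sum_{x\in U}\phi(f(x))$. For every bounded nonrandom $h:\sF\to\R$,
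\[
\E\sup_f\big\{h(f)+u(f)-\E u(f)\big\}\le\E\sup_f\big\{h(f)+2a\zeta f(X^*)\big\}.
\]
\end{lemma}

The offset $h$ stands for the other terms of a sum, so the lemma can be applied to each term in turn.

\begin{prop}\label{prop:dev}
Let $U_1,\dots,U_T$ be independent units with independently chosen representatives $X_t^*$. Let $\phi_t$ be $a_t$-Lipschitz, and put
\[
u_t(f):=\frac1{|U_t|}\sum_{x\in U_t}\phi_t(f(x)),
\qquad
R(a):=\E\sup_f\sum_{t=1}^T\zeta_ta_tf(X_t^*).
\]
For $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
\sup_f\Big|\sum_{t=1}^T\big(u_t(f)-\E u_t(f)\big)\Big|\le2R(a)+A\|a\|\sqrt{2\log(2/\delta)}.
\]
\end{prop}

\section{Learning from Label Proportions}

There are $2N$ \emph{small bags}, each of size $n$. Bag $m$ has instances $X_{mj}$ and hidden labels $Y_{mj}\in\{\pm1\}$, $j\in[n]$. It has a possibly random true proportion $\gamma_m\in[0,1]$, and an observed proportion $\ghat_m=\frac1n|\{j:Y_{mj}=1\}|$. Write $\bg$ for all the true proportions and $\bY$ for all the labels. Given $\bg$, the labeled bags are independent and follow one of two models.
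\begin{description}
\item[(CIIM)] The labels in bag $m$ are iid and equal $1$ with probability $\gamma_m$. Given these labels, the instances are independent and $X_{mj}\sim P_{Y_{mj}}$.
\item[(CIBM)] The mean of $\ghat_m$ is $\gamma_m$. Given the labels in bag $m$, each $X_{mj}$ has distribution $P_{Y_{mj}}$. Dependence within the bag is otherwise unrestricted.
\end{description}
The first model is a special case of the second. The true proportions are assumed to satisfy
\begin{description}
\item[(LP)] For some $\Delta,\tau>0$, the indicators $Z_m$ of the events $|\gamma_m-\gamma_{m+1}|<\Delta$ obey $\E\prod_{m\in J}Z_m\le\tau^{|J|}$ for all $J\subseteq[2N-1]$.
\end{description}

\subsection{Merged Bags and the Empirical Risk}

Let $N=MK$, and cut the sequence of small bags into $M$ blocks, each made of $K$ consecutive disjoint pairs. In block $i$, the \emph{blockwise-pairwise} (BP) scheme sends the member of each pair with the larger observed proportion to a \emph{big bag} $B_i^+$, and the other member to $B_i^-$. Ties are resolved without looking at the instances. Let $X_{ij}^\sigma$, $j\in[nK]$, be the instances in $B_i^\sigma$, and let $\Ghat_i^\sigma$ be its observed proportion. The observed and expected gaps are
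\[
\dhat_i:=\Ghat_i^+-\Ghat_i^-,\qquad d_i:=\E[\dhat_i\mid\bg].
\]
Thus $d_i$ is the quantity $\Gamma_i^+-\Gamma_i^-$ of \cite{sz20}. When every $\dhat_i$ is positive, set $\khat_i=(1-\Ghat_i^+,\Ghat_i^-)$ and $w_i=\dhat_i^{\,2}/\sum_r\dhat_r^{\,2}$, and define
\[
\sEt(f):=\sum_{i=1}^M\frac{w_i}{2nK}\sum_{\sigma\in\{\pm\}}\sum_{j=1}^{nK}\ell_\sigma^{\khat_i}(f(X_{ij}^\sigma)).
\]
For $c\in\R_{\ge0}^M$, the two Rademacher complexities of \cite{sz20} are
\[
\Rad_c^I(\sF):=\E\sup_f\sum_{i=1}^M\frac{c_i}{2nK}\sum_{\sigma,j}\zeta_{ij}^\sigma f(X_{ij}^\sigma),
\qquad
\Rad_c^B(\sF):=\E\sup_f\sum_{i=1}^Mc_i\zeta_if(X_i),
\]
where the $X_i$ are chosen independently and uniformly from the $2nK$ instances in $B_i^+$ and $B_i^-$. Both expectations are conditional on $(\bg,\bY)$.

\subsection{The Generalization Error Bound}

The following is \cite[Theorem 6]{sz20}, with an improvement in its last sentence.

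\begin{thm}\label{thm:main}
Assume \LP{}, let $\ell$ be a Lipschitz loss, and merge the bags by BP. Take $\eps_0\in(0,\Delta(1-\tau))$, $\eps\in(0,\frac{\Delta(1-\tau)-\eps_0}{1+\Delta}]$ and $\delta\in(0,1]$. Let $(\nu,\Rad_c)=(n,\Rad_c^I)$ under \CIIM{} and $(\nu,\Rad_c)=(1,\Rad_c^B)$ under \CIBM{}. Put
\[
c_i=\frac{w_i|\ell|}{d_i-\eps},\qquad
\rho=\sqrt{\frac{\HM((d_i-\eps)^{-2})}{2(N/K)\nu}},\qquad
C=(1+A|\ell|)\sqrt{\log(2/\delta)},\qquad D=2B|\ell|+C.
\]
With probability at least $1-\delta-2\frac NKe^{-2K\eps^2}$, the following hold together:
\begin{align}
\dhat_i\ge d_i-\eps&\ge\eps_0\quad\text{for all }i\in[M],\label{eq:gap}\\
\sup_f|\sEt(f)-\sE(f)|&\le2\Rad_c(\sF)+C\rho,\label{eq:rad}\\
\sup_f|\sEt(f)-\sE(f)|&\le D\rho\quad\text{if \SR{} holds.}\label{eq:sr}
\end{align}
The same is true with $\rho$ replaced by $\rho':=\sqrt{2/K}\,\rho$.
\end{thm}

Three of our conventions follow the proof in \cite{sz20} rather than the text preceding their theorem. The risk of a pair is normalized by $2nK$, where their definition prints $2n$. Independence between bags includes the labels. The complexities are conditional on $(\bg,\bY)$, which determine $c$ and the big bags. In addition, \cite{sz20} displays \eqref{eq:rad} and \eqref{eq:sr} as a chain. We state them as two bounds on the error, because the right side of \eqref{eq:rad} can exceed that of \eqref{eq:sr}. Appendix \ref{app:fail} shows that the literal chain is false under both models.

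The improvement arises because merging does not destroy the independence of the small bags. On the event \eqref{eq:gap} we have $\rho'\le1/(\eps_0\sqrt{N\nu})$ for every $K$. The bound therefore vanishes without the requirement $N/K\to\infty$, and one may take $K=N$, which also gives the best confidence level.

\section{Conclusion}

Given the labels, the merged empirical risk is an unbiased sum over independent units, and one comparison per unit controls its uniform deviation. The two sampling models differ only in what counts as a unit. Appendix \ref{app:other} derives the other generalization error bounds of \cite{sz20} in the same way.

\appendix

\section{Proofs}\label{app:proofs}

Hoeffding's lemma \cite{hoeffding} states that a random variable $W$ confined to an interval of length $r$ satisfies
\begin{equation}\label{eq:hoeff}
\E e^{\lambda W}\le e^{\lambda\E W+\lambda^2r^2/8}\qquad(\lambda\in\R).
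\end{equation}
Markov's inequality, optimized over $\lambda$, gives for $x>0$
\begin{equation}\label{eq:markov}
\E e^{\lambda W}\le e^{\lambda\mu+\lambda^2v/2}\ \text{ for all }\lambda>0
\quad\Longrightarrow\quad
\bbP\big(W>\mu+\sqrt{2vx}\big)\le e^{-x}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:unbiased}}

In each numerator the absolute values of the two coefficients sum to one, which gives the Lipschitz constant. For the mean, integrate the identities
\[
p\ell_+^\kappa+q\ell_-^\kappa=\ell_+,\qquad(1-p)\ell_+^\kappa+(1-q)\ell_-^\kappa=\ell_-,
\]
evaluated at $f(x)$, against $P_+$ and $P_-$ respectively, and add. \qed

\subsection{Proof of Lemma \ref{lem:swap}}

Fix $\eta>0$. Choose a nonrandom $g\in\sF$ that maximizes the bounded function $f\mapsto\frac12h(f)-\E u(f)$ to within $\eta$. Then for every $f$,
\[
h(f)+u(f)-\E u(f)\le\Big[\frac{h(f)+h(g)}2+u(f)-u(g)\Big]+u(g)-\E u(g)+\eta.
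\]
The bracket is the average over $x\in U$ of the left side of
\[
\frac{h(f)+h(g)}2+\phi(f(x))-\phi(g(x))
\le\frac{h(f)+h(g)}2+a|f(x)-g(x)|
\le\E_\zeta\sup_{k\in\sF}\big\{h(k)+2a\zeta k(x)\big\}.
\]
For the last inequality, take $k$ to be whichever of $f,g$ is larger at $x$ when $\zeta=1$, and the other one when $\zeta=-1$. The resulting bound does not involve $f$. Take the supremum over $f$ and then the expectation. The term $u(g)-\E u(g)$ has mean zero, and $\eta$ is arbitrary. \qed

\subsection{Proof of Proposition \ref{prop:dev}}

For $0\le t\le T$ let
\[
V_t:=\E\Big[\sup_f\Big\{\sum_{s\le t}\big(u_s(f)-\E u_s(f)\big)+\sum_{s>t}2a_s\zeta_sf(X_s^*)\Big\}\ \Big|\ U_1,\dots,U_t\Big].
\]
Then $V_0=2R(a)$, and $V_T$ is the one-sided deviation. Fix $t\ge1$ and condition on $U_1,\dots,U_{t-1}$. The sum $h$ of the terms with $s\ne t$ is independent of $(U_t,X_t^*,\zeta_t)$. Applying Lemma \ref{lem:swap} for each value of $h$ shows that $V_t$ has conditional mean at most $V_{t-1}$. Changing $U_t$ moves every $u_t(f)$, and hence $V_t$, by at most $2Aa_t$. So \eqref{eq:hoeff} gives, for $\lambda>0$,
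\[
\E[e^{\lambda V_t}\mid U_1,\dots,U_{t-1}]\le e^{\lambda V_{t-1}+\lambda^2A^2a_t^2/2}.
\]
Iterating, $\E e^{\lambda V_T}\le e^{2\lambda R(a)+\lambda^2A^2\|a\|^2/2}$. By \eqref{eq:markov}, $V_T$ exceeds the stated bound with probability at most $\delta/2$. Replacing every $\phi_t$ by $-\phi_t$ gives the other side. \qed

\subsection{Proof of Theorem \ref{thm:main}}

It suffices to prove the version with $\rho'$. Indeed $\rho'\le\rho$ for $K\ge2$, and the theorem is vacuous for $K=1$: \LP{} with $\tau<1$ forces $\Delta\le1$, so $\eps<\frac12$ and $2e^{-2\eps^2}>1$.

\medskip\noindent\emph{Step 1: the gaps.}
Let $J_i$ be the set of the $K$ odd indices in block $i$. Given $\bg$, the sum $K\dhat_i=\sum_{m\in J_i}|\ghat_m-\ghat_{m+1}|$ has independent terms in $[0,1]$. Hence $\E e^{\lambda K(d_i-\dhat_i)}\le e^{K\lambda^2/8}$ by \eqref{eq:hoeff}. Next let $\bar Z_i=\frac1K\sum_{m\in J_i}Z_m$. For $\lambda>0$, expand the product below, apply \LP{} to each term, and use \eqref{eq:hoeff} for a Bernoulli$(\tau)$ variable:
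\[
\E e^{\lambda K\bar Z_i}=\E\prod_{m\in J_i}\big(1+(e^\lambda-1)Z_m\big)\le\big(1+(e^\lambda-1)\tau\big)^K\le e^{\lambda K\tau+K\lambda^2/8}.
\]
Apply \eqref{eq:markov} to these $2M$ variables with $v=K/4$ and $x=2K\eps^2$. Outside an event of probability at most $2Me^{-2K\eps^2}$, every $i$ satisfies $\dhat_i\ge d_i-\eps$ and $\bar Z_i\le\tau+\eps$. Jensen's inequality then gives
\[
d_i\ge\frac1K\sum_{m\in J_i}|\gamma_m-\gamma_{m+1}|\ge\Delta(1-\bar Z_i)\ge\Delta(1-\tau-\eps)\ge\eps+\eps_0,
\]
which proves \eqref{eq:gap}.

\medskip\noindent\emph{Step 2: the deviation.}
From now on, condition on a value of $(\bg,\bY)$ satisfying \eqref{eq:gap}. This fixes the weights, the corrected losses and the assignment to big bags. The small bags remain independent, since each is conditioned only on its own labels. A uniformly chosen instance of $B_i^\sigma$ has distribution $\Ghat_i^\sigma P_++(1-\Ghat_i^\sigma)P_-$. Therefore $\E\sEt(f)=\sE(f)$ by Proposition \ref{prop:unbiased}.

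Take the units to be the instances under \CIIM{} and the small bags under \CIBM{}. In either case they are independent, and each big bag consists of $K\nu$ of them. For a unit $t$ in $B_i^\sigma$ put
\[
\phi_t=\frac{w_i}{2K\nu}\ell_\sigma^{\khat_i},\qquad a_t=\frac{w_i|\ell|}{2K\nu\dhat_i}.
\]
Then $\phi_t$ is $a_t$-Lipschitz, $\sEt=\sum_tu_t$, and
\[
2\|a\|^2=\frac{|\ell|^2}{K\nu}\sum_i\frac{w_i^2}{\dhat_i^{\,2}}
=\frac{|\ell|^2}{K\nu\sum_i\dhat_i^{\,2}}
\le\frac{|\ell|^2}{K\nu\sum_i(d_i-\eps)^2}=(|\ell|\rho')^2.
\]
By Proposition \ref{prop:dev}, with conditional probability at least $1-\delta$,
\[
\sup_f|\sEt(f)-\sE(f)|\le2R(a)+C\rho'.
\]
Together with Step 1, this gives the stated confidence level. Under \SR{} we have $R(a)\le B\|a\|\le B|\ell|\rho'$, which proves \eqref{eq:sr}.

\medskip\noindent\emph{Step 3: the complexity.}
For \eqref{eq:rad} it remains to check that $R(a)\le\Rad_c(\sF)$. The function $R$ is convex and even in each coordinate, so it is nondecreasing in each $a_t\ge0$. Let $T_i$ index the $2K\nu$ units in $B_i^+$ and $B_i^-$. By \eqref{eq:gap}, $a_t\le c_i/|T_i|$ for $t\in T_i$, and so
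\[
R(a)\le\E\sup_f\sum_{i=1}^M\frac{c_i}{|T_i|}\sum_{t\in T_i}\zeta_tf(X_t^*).
\]
Under \CIIM{} the right side is $\Rad_c^I(\sF)$. Under \CIBM{}, write the inner averages as expectations over independent uniform indices $t_i\in T_i$. Moving these expectations outside the supremum can only increase the value. The result is $\Rad_c^B(\sF)$, because $X_{t_i}^*$ is a uniformly chosen instance of the $i$th pair of big bags. \qed

\section{Failure Cases for the Chained Inequality}\label{app:fail}

This appendix explains the form of Theorem \ref{thm:main} and is not used in its proof. Read as a chain, the display in \cite{sz20} would also assert $2\Rad_c(\sF)+C\rho\le D\rho$ with the stated probability. Let $\sF$ consist of the two constant functions $\pm1$, so that $A=B=1$, and let $|\ell|=1$. The assertion becomes $\Rad_c(\sF)\le\rho$.

For \CIBM{}, let the $\gamma_m$ alternate between $0$ and $1$. Take $M=1$, $\Delta=1$, $\tau=\frac12$, $\eps_0=\frac14$ and $\eps=\frac18$. Then $\Rad_c^B(\sF)=1/(1-\eps)=\sqrt2\rho$ with probability one, however large $K$ is.

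For \CIIM{}, fix $x>0$ and take $M=2$, $\tau=\frac12$, $\eps=x/\sqrt K$, $\eps_0=K^{-2}$ and $\Delta=(\eps+\eps_0)/(\frac12-\eps)$. These parameters are admissible for large $K$. Let the $\gamma_m$ be iid uniform on $\{0,\Delta\}$ in the first block, and alternate deterministically between $0$ and $\Delta$ in the second. Then $Z_1,\dots,Z_{2K}$ are independent fair bits and the other $Z_m$ vanish, so \LP{} holds. As $n\to\infty$, both $d_1$ and $\dhat_1$ tend in probability to $\Delta(1-\bar Z_1)$, and both $d_2$ and $\dhat_2$ tend to $\Delta$. Consider the event
\[
\Omega=\Big\{0\le\tfrac12+\eps-\bar Z_1\le\frac1{25\sqrt K}\Big\}.
\]
On $\Omega$, letting first $n$ and then $K$ tend to infinity, we have $w_1\to\frac15$, $d_2-\eps\sim\Delta/2$, and $0<d_1-\eps\le(1+o(1))\Delta/(25\sqrt K)$. By the central limit theorem, the average of $2nK$ signs has mean absolute value at least $1/(2\sqrt{2nK})$ for large $n$. Also $\rho\le1/((d_2-\eps)\sqrt{2n})$. Hence
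\[
\frac{\Rad_c^I(\sF)}\rho\ge\frac{w_1(d_2-\eps)}{2\sqrt K(d_1-\eps)}\ge\frac54-o(1).
\]
The probability of $\Omega$ tends to the standard normal measure of $[2x-\frac2{25},2x]$. For large $x$ this exceeds $5e^{-2x^2}$, which is the failure probability allowed when $\delta=e^{-2x^2}$.

\section{Other Merging Schemes and Known Proportions}\label{app:other}

A merging scheme \emph{dominates} BP if each of its observed gaps is almost surely at least the corresponding gap of BP. Step 1 then gives \eqref{eq:gap} for that scheme, with $d_i$ still denoting the expected gap of BP. Steps 2 and 3 use only that the big bags are disjoint groups of $K$ small bags, selected from the observed proportions. So Theorem \ref{thm:main} holds for every dominating scheme, which recovers the extension in the appendix of \cite{sz20}.

Proposition \ref{prop:dev} also gives the bound for known proportions \cite[Theorem 5]{sz20}. In that setting the bags are independent, and pair $i$ has sizes $n_i^\pm$. Its instances have the marginals of an MCM with known $p_i>q_i$. The weights $w_i\ge0$ are fixed and sum to one, and $c_i=w_i|\ell|/(p_i-q_i)$. In $\sEt$ and $\Rad_c^I$, replace $nK$ by $n_i^\sigma$ inside the sum over $\sigma$. In $\Rad_c^B$, choose $X_i$ by first picking one of the two bags uniformly.

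If all instances are independent, take them as units, with $a_t=c_i/(2n_i^\sigma)$, and put $\bar n_i=\HM(n_i^+,n_i^-)$. Otherwise take the bags as units, with $a_t=c_i/2$, and put $\bar n_i=1$. In both cases
\[
2\|a\|^2=|\ell|^2s^2,\qquad\text{where}\qquad s^2:=\sum_i\frac{w_i^2}{\bar n_i(p_i-q_i)^2},
\]
and $R(a)\le\Rad_c(\sF)$ as in Step 3. By Propositions \ref{prop:unbiased} and \ref{prop:dev}, the uniform error is at most $2\Rad_c(\sF)+Cs$ with probability at least $1-\delta$. Under \SR{}, $\Rad_c(\sF)\le B|\ell|s$, so this is at most $Ds$.

\end{document}
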